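\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\WAP}{\operatorname{WAP}}

\title{Efficient Tests for Predictability without Serial Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much power is available for testing predictability with a local-to-unity predictor when the innovations are stationary ergodic martingale differences of unknown form. The power envelope, in the locally maximin sense with respect to the innovation law, is governed by the mean inverse conditional covariance matrix. If the innovations are also conditionally symmetric, it is governed by the mean conditional Fisher information. In each model a single test attains the envelope at every innovation law, without a volatility model or a mixing condition. The upper bound requires only pointwise validity: every innovation law is a limit of geometrically mixing laws under which even a test that knows the law cannot do appreciably better. Our tests never fall below the Gaussian envelope. The normal-score rank tests of Werker and Zhou can, which disproves their Chernoff--Savage conjecture.
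\end{abstract}

\section{Introduction}

\noindent Most tests for predictability with a highly persistent predictor are derived from a Gaussian likelihood; see Campbell and Yogo (2006), Jansson and Moreira (2006), and Elliott, M\"uller and Watson (2015). They remain valid, with unchanged local power, when the innovations are stationary ergodic martingale differences. Werker and Zhou (2022), henceforth WZ, showed that much more power is available when the innovations are i.i.d.\ and non-Gaussian. Asset returns, however, are not independent. WZ suggest handling dependence by modeling it, and they argue from M\"uller (2011) that some i.i.d.\ assumption on the underlying shocks is indispensable. This leaves open what the efficient test is under the assumptions that justify the Gaussian tests in practice.

We answer this question in two models. In both, the innovations $\e_t$ are stationary and ergodic, with an unknown law $P$. In model (M) they are martingale differences with conditional covariance matrices $\Sigma_t$. In model (S) they have symmetric conditional densities $f_t$. The relevant information matrices turn out to be
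\begin{equation}\label{eq:J}
J=\E\big[\Sigma_t^{-1}\big]\ \text{ in (M)},\qquad
J=\E\int\frac{\nabla f_t\,\nabla f_t'}{f_t}\ \text{ in (S)}.
\end{equation}
With $J$ we associate a limit experiment and its maximal weighted average power $\pi(P)$. Our main result, Theorem~\ref{thm:main}, has two halves. One test has correct asymptotic level and power $\pi(P)$ at \emph{every} $P$ in the model. And no valid test exceeds $\pi(P)$ by a fixed margin throughout any neighborhood of $P$.

The theorem sorts the possible gains over Gaussian inference. The gain from volatility clustering needs only the martingale assumption. The gain from non-Gaussian shape found by WZ needs no independence if the innovations are conditionally symmetric. Under the martingale assumption alone, it is removed by arbitrarily small changes in the serial dependence.

The upper bound does not come from a smooth submodel through $P$. A fixed perturbation of a stationary law only adds a constant drift to the limit experiment, and a constant cannot imitate the wandering path of the predictor. Instead we add to the innovations a hidden process with tiny variance and huge long-run variance, and we adjust their conditional law so that the model restriction still holds. The hidden process masks the slowly varying signal everywhere except in the adjustment, whose information is close to~\eqref{eq:J}. The resulting law does not depend on the sample size. The bound therefore needs no uniformity of the level, and it applies even to tests that know this law.

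The test learns the efficient score from past observations only. Every candidate score is a martingale difference, so learning introduces no bias and consistency at an arbitrarily slow rate is enough. A deterministic regret inequality delivers that consistency under ergodicity alone.

We also settle the Chernoff and Savage (1958) question raised by WZ, who conjectured that their rank procedure with Gaussian reference densities always outperforms its quasi-likelihood counterpart. Proposition~\ref{prop:counter} gives an i.i.d.\ normal mixture and an alternative at which the Gaussian test has power close to one, while every test based on their rank statistics has power close to its level. Our tests do have the Chernoff--Savage property for the criterion that they optimize.

Earlier gains over the Gaussian envelope with nearly integrated data rest on i.i.d.\ shocks (Rothenberg and Stock, 1997; Jansson, 2008; Zhou, van den Akker and Werker, 2019; Zhou, 2023), on a GARCH specification (Seo, 1999; Ling and McAleer, 2003), or on slowly varying volatility (Boswijk and Zu, 2018). Johnson (2019) documents the value of volatility weighting in return regressions, and Ibragimov, Kim and Skrobotov (2020) give predictability tests that are robust to general volatility. The optimality of inverse conditional variance weights is classical for estimating functions (Godambe, 1985). For stationary regressors there are efficiency bounds and adaptive procedures, the latter with finitely many conditioning variables; see Hidalgo (1992), Wefelmeyer (1996), and Drost and Werker (2004). Under conditional symmetry, Hodgson (2000) adapts to the unconditional density. The bound of M\"uller (2011) concerns tests that are valid for all arrays with a given weak limit, a much larger null than ours.

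Several of our tools are borrowed. The structural form of the limit experiment follows WZ, and the treatment of the persistence parameter follows Elliott, M\"uller and Watson (2015). The learning rule combines score matching (Hyv\"arinen, 2005) with expert aggregation, which Gy\"orfi, Lugosi and Morvai (1999) used to predict ergodic sequences. Small components with large long-run variance are familiar from the impossibility results of Faust (1996) and P\"otscher (2002).

Section~\ref{sec:model} describes the models. Section~\ref{sec:envelope} derives the envelope and Section~\ref{sec:test} the test that attains it. Section~\ref{sec:CS} treats the Chernoff--Savage property, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Model}\label{sec:model}

\noindent We observe $(y_t,x_t)$, $t=1,\dots,T$, from
\begin{equation}\label{eq:model}
y_t=\mu+\beta x_{t-1}+\e_t^y,\qquad x_t=\gamma x_{t-1}+\e_t^x,\qquad x_0=0,
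\end{equation}
and test $\beta=0$ against $\beta>0$. Let $P$ be the law of the sequence $\e_t=(\e_t^y,\e_t^x)'$, $t\in\mathbb Z$, and let $\E_{t-1}$ denote expectation given $(\e_s)_{s<t}$. Put $\Sigma=\E\e_t\e_t'$ and $\Sigma_t=\E_{t-1}\e_t\e_t'$. Matrix inequalities refer to the positive semidefinite order.

\begin{assumption}\label{ass}
The sequence $(\e_t)$ is strictly stationary and ergodic, $\E|\e_t|^r<\infty$ for some $r>2$, and one of the following holds.
\begin{enumerate}
\item[(M)] $\E_{t-1}\e_t=0$, $\Sigma_t$ is nonsingular, and $\E\tr\Sigma_t^{-1}<\infty$.
\item[(S)] Given the past, $\e_t$ has a weakly differentiable density $f_t$ with $f_t(e)=f_t(-e)$ and $\E\int|\nabla f_t|^2/f_t<\infty$.
\end{enumerate}
\end{assumption}

We fix one of the two models and write $\cP$ for its set of laws. All results hold for both. Model (M) does not require densities.

The \emph{score} is $\ell_t=\Sigma_t^{-1}\e_t$ in (M) and $\ell_t=-(\nabla f_t/f_t)(\e_t)$ in (S). It is a martingale difference, and $\E\ell_t\ell_t'$ is the matrix $J=J(P)$ in~\eqref{eq:J}. A function $h:\R^2\to\R^2$ is \emph{admissible} in (M) if it is linear. It is admissible in (S) if it is odd and $C^2$ with bounded first and second derivatives. An admissible $h$, with Jacobian $\nabla h$, satisfies
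\begin{equation}\label{eq:stein}
\E_{t-1}h(\e_t)=0,\qquad \E_{t-1}\big[h(\e_t)\ell_t'\big]=\E_{t-1}\nabla h(\e_t).
\end{equation}
This is immediate in (M) and follows by partial integration in (S). Taking $h(e)=e$ gives $\E\e_t\ell_t'=I$, and hence $J\geq\Sigma^{-1}$.

\begin{remark}[Common volatility]
Let $\e_t=\sqrt{v_t}\,\eta_t$, where $v_t$ is a function of the past with mean one, and $\eta_t$ is independent of the past with a bivariate $t_3$ distribution. Then $J=\E[1/v_t]\,\Sigma^{-1}$ in (M) and $J=\frac{15}{7}\E[1/v_t]\,\Sigma^{-1}$ in (S).
\end{remark}

\subsection{Local parameters and valid tests}

\noindent Set $\mu=a/\sqrt T$, $\beta=b/T$, $\gamma=1+c/T$ and $\theta=(a,b,c)$. Unlike WZ, we do not rescale $b$ by the innovation standard deviations. With $Y_t=(y_t,\Delta x_t)'$ and $w_t=x_{t-1}/\sqrt T$, the model reads
\[
Y_t=T^{-1/2}d_\theta(w_t)+\e_t,\qquad d_\theta(w)=(a+bw,\ cw)'.
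\]
As usual, all tests $\varphi_T$ are required to be unchanged when a constant is added to every $y_t$. Localizing $\mu$ is then no restriction.

Fix $\alpha\in(0,1)$. A sequence $\varphi=(\varphi_T)$ is \emph{valid at $P$} if $\limsup_T\E_{0,c;P}\,\varphi_T\leq\alpha$ for every $c\leq0$. Fix also a probability measure $\Lambda_1$ with compact support in $(0,\infty)\times(-\infty,0]$. The weighted average power is
\[
\WAP_T(\varphi;P)=\int\E_{b,c;P}\,\varphi_T\ \rd\Lambda_1(b,c).
\]
A point mass $\Lambda_1$ corresponds to point-optimal testing. Finally, $P_k\to P$ means that the finite-dimensional distributions converge weakly and $\Sigma(P_k)\to\Sigma(P)$.

\section{The power envelope}\label{sec:envelope}

\subsection{The limit experiment in structural form}

\noindent For $\Sigma>0$ and $J\geq\Sigma^{-1}$, let $\cE(J,\Sigma)$ be the experiment in which we observe $U=(U_y,W)'$ and $M=(M_y,M_x)'$ on $[0,1]$, started at zero, where
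\begin{equation}\label{eq:sde}
\rd U=d_\theta(W)\,\rd s+\rd Z_U,\qquad \rd M=Jd_\theta(W)\,\rd s+\rd Z_M .
\end{equation}
Here $(Z_U,Z_M)$ is a Brownian motion with covariance matrix $\left(\begin{smallmatrix}\Sigma&I\\I&J\end{smallmatrix}\right)$. By Girsanov's theorem, the log-likelihood ratio with respect to $\theta=0$ is
\begin{equation}\label{eq:llr}
\int_0^1d_\theta(W)'\,\rd M-\frac12\int_0^1d_\theta(W)'Jd_\theta(W)\,\rd s .
\end{equation}

Put
\[
j_1=J_{yy},\qquad \delta=J_{yx}/J_{yy},\qquad j_2=J_{xx}-\delta^2j_1,\qquad \sigma^2=\Sigma_{xx}.
\]
The vector $\xi=(j_1,j_2,\delta,\sigma^2)$ ranges over $\Xi=\{j_1>0,\ \sigma^2>0,\ j_2\sigma^2\geq1\}$.

A shift of the intercept adds a linear drift to $M_y$ and does not affect $W$, $M_x-\delta M_y$ or $U_y-M_y/j_1$. These three processes and the bridge of $M_y$ form a maximal invariant. Under $\theta=0$ it is independent of $M_y(1)$. Integrating out $M_y(1)$ gives its likelihood ratio,
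\begin{equation}\label{eq:L}
L(b,c)=\exp\Big\{(b+\delta c)S_1-\tfrac12j_1(b+\delta c)^2S_3+cS_2-\tfrac12j_2c^2S_4\Big\},
\end{equation}
where, with $\overline W=\int_0^1W\,\rd s$,
\begin{align*}
S_1&=\int_0^1(W-\overline W)\,\rd M_y, & S_2&=\int_0^1W\,\rd(M_x-\delta M_y),\\
S_3&=\int_0^1(W-\overline W)^2\,\rd s, & S_4&=\int_0^1W^2\,\rd s .
\end{align*}
Given $W$, the variables $S_1$ and $S_2$ are independent, with
\begin{equation}\label{eq:cond}
\begin{aligned}
S_1&\sim N\big(j_1(b+\delta c)S_3,\ j_1S_3\big),\\
S_2&\sim N\Big(\frac{W(1)^2-\sigma^2}{2\sigma^2}+c(j_2-\sigma^{-2})S_4,\ (j_2-\sigma^{-2})S_4\Big).
\end{aligned}
\end{equation}
The law of $S=(S_1,\dots,S_4)$ thus depends on $(b,c,\xi)$ only, and it is weakly continuous in these parameters.

Let $\pi(J,\Sigma)$ be the supremum of the weighted average power over invariant tests in $\cE(J,\Sigma)$ that have level $\alpha$ for $b=0$ and all $c\leq0$. Write $\pi(P)=\pi(J(P),\Sigma(P))$. By the Hunt--Stein theorem (Lehmann and Romano, 2005, Section~8.5), a test whose power function is free of $a$ has the same power function as some invariant test. So $\pi$ bounds such tests as well.

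\begin{remark}[Gaussian envelope]
If $J=\Sigma^{-1}$, then $M=\Sigma^{-1}U$ and~\eqref{eq:L} is the Gaussian likelihood ratio of Jansson and Moreira (2006). We call $\pi(\Sigma^{-1},\Sigma)$ the Gaussian envelope.
\end{remark}

\subsection{Eliminating the persistence parameter}

\noindent For a measure $\Lambda$ on $(-\infty,0]$ of mass at most $1/\alpha$, define
\[
F=\int L(b,c)\,\rd\Lambda_1(b,c),\qquad G_\Lambda=\int L(0,c)\,\rd\Lambda(c),\qquad \varphi_{\xi,\Lambda}(S)=1\{F>G_\Lambda\}.
\]
The mass of $\Lambda$ plays the role of the critical value. We call $\Lambda$ \emph{least favorable} if the null rejection probability of $\varphi_{\xi,\Lambda}$ is at most $\alpha$ for all $c\leq0$, with equality on the support of $\Lambda$. Existence results of this kind are classical (Lehmann and Romano, 2005, Section~3.8). Because $\xi$ will be estimated, we also need stability.

\begin{proposition}\label{prop:np}
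\begin{enumerate}
\item[(i)] There is a measurable choice $\xi\mapsto\Lambda(\xi)$ of least favorable measures. The test $\varphi_\xi=\varphi_{\xi,\Lambda(\xi)}$ attains $\pi(J,\Sigma)$. Every invariant level-$\alpha$ test that does so equals $\varphi_\xi$ almost surely.
\item[(ii)] $\pi(J,\Sigma)$ is continuous, and it is nondecreasing in $J$.
\item[(iii)] Let $\hat\xi_T\in\Xi$ converge to $\xi$ in probability, and let $S^{(T)}$ converge in distribution to $S$ under $(b,c,\xi)$. Then $\E\varphi_{\hat\xi_T}(S^{(T)})\to\E_{b,c}\,\varphi_\xi(S)$.
\end{enumerate}
\end{proposition}

\subsection{Least favorable innovations}

\noindent For a known $P$, model~\eqref{eq:model} need not converge to $\cE(J(P),\Sigma(P))$, and it can be far more informative. The next theorem shows that the additional information is absent at laws arbitrarily close to $P$.

\begin{theorem}\label{thm:bound}
For every $P\in\cP$ there are laws $P_k\in\cP$ and numbers $\pi_k$ with $\limsup_k\pi_k\leq\pi(P)$ such that the following hold.
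\begin{enumerate}
\item[(i)] Each $P_k$ is $\beta$-mixing at a geometric rate, and $P_k\to P$. If the finite-dimensional distributions of $P$ have Lebesgue densities, then those of $P_k$ converge to them in total variation.
\item[(ii)] Every test sequence $\varphi$ that is valid at $P_k$ satisfies $\limsup_T\WAP_T(\varphi;P_k)\leq\pi_k$.
\end{enumerate}
\end{theorem}

The law $P_k$ is that of $m_t+e_t$. Here $m_t$ is a Gaussian autoregression with variance of order $\omega^{1/2}$ and long-run variance $\omega^{-1/2}$, for a small $\omega$. The variable $e_t$ is drawn essentially from the conditional law of $P$, tilted in (M) and translated in (S) to have mean $-m_t$. Suppose the statistician is given $e_t$ and $Y_t-e_t$ separately. In the second series the signal is covered by $m_t$, which leaves information $\omega^{1/2}I$. The first series depends on $\theta$ only through the tilt or translation, and so carries information at most about $J$.

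\begin{remark}[I.i.d.\ innovations]
Let $P$ be i.i.d.\ with density $f$ and Fisher information $J_f$. In (M) we have $J=\Sigma^{-1}$, so the bound is the Gaussian envelope however large $J_f$ is. In (S) we have $J=J_f$. The bound is then at least that of WZ, because their statistics are functions of $W$ and the bridge of $M$.
\end{remark}

\section{A test that attains the envelope}\label{sec:test}

\subsection{Learning the score}

\noindent Let $z=(z_1,z_2,\dots)$ stand for a sequence of lagged innovations. The dictionary $\cH$ consists of all finite sums $h(z;e)$ of terms $v\,g(z)k(e)$, where
\begin{itemize}
\item $v\in\mathbb Q^2$;
\item $g$ is the sine or cosine of a rational linear form in finitely many coordinates of $z$;
\item $k(e)$ is a coordinate of $e$ or, in model (S) only, $\sin(u'e)$ with $u\in\mathbb Q^2$.
\end{itemize}
Each $h(z;\cdot)$ is admissible. Enumerate $\cH$ as $h_1=0,h_2,\dots$. Let $\mathcal I_T$ be the set of $j\leq T$ for which the first two derivatives of $h_j$ in $e$ are bounded by $\log T$.

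Define recursive residuals $\hat\e_t=Y_t-t^{-1}\sum_{s\leq t}Y_s$, with $\hat\e_t=0$ for $t\leq0$. Put $h_{j,t}=h_j(\hat\e_{t-1},\hat\e_{t-2},\dots;\,\cdot\,)$. Let $[e]_R$ be the projection of $e$ on the ball of radius $R$ around zero, and let
\[
\loss(h,e)=|h(e)|^2-2\tr\nabla h(e).
\]
The estimated score function at time $t$ is
\begin{equation}\label{eq:psi}
\psi_t=\sum_{j\in\mathcal I_T}\varpi_{j,t}\,h_{j,t},\qquad
\varpi_{j,t}\propto\exp\Big\{-T^{-3/4}\sum_{s<t}\loss\big(h_{j,s},[\hat\e_s]_{T^{1/8}}\big)\Big\},
\end{equation}
with weights that sum to one. It is admissible, it depends only on data before time $t$, and it does not depend on $\mu$.

\begin{proposition}\label{prop:learn}
For every $P\in\cP$ and every $\theta$,
\[
\frac1T\sum_{t=1}^T\E_{t-1}\big|\psi_t(\e_t)-\ell_t\big|^2\to0\quad\text{in probability.}
\]
\end{proposition}

Finitely many further rules, such as recursively fitted GARCH filters, may be added to~\eqref{eq:psi}. The proof is unaffected provided they are predictable, admissible, free of $\mu$, and obey the bound $\log T$.

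\subsection{The main result}

\noindent Put $\hat\ell_t=(\hat\ell_t^y,\hat\ell_t^x)'=\psi_t(y_t-\bar y,\Delta x_t)$, where a bar denotes the sample mean. Let $\hat J=T^{-1}\sum_t\hat\ell_t\hat\ell_t'$ and $\hat\sigma^2=T^{-1}\sum_t(\Delta x_t)^2$. Form $\hat\xi$ from these, raising $\hat j_2$ to $\hat\sigma^{-2}$ if it is smaller. Define
\begin{align*}
S_1^{(T)}&=\frac1{\sqrt T}\sum_t(w_t-\bar w)\hat\ell_t^y, & S_2^{(T)}&=\frac1{\sqrt T}\sum_tw_t\big(\hat\ell_t^x-\hat\delta\hat\ell_t^y\big),\\
S_3^{(T)}&=\frac1T\sum_t(w_t-\bar w)^2, & S_4^{(T)}&=\frac1T\sum_tw_t^2 .
\end{align*}
Our test is $\varphi_T^*=\varphi_{\hat\xi}(S^{(T)})$. It does not reject if $\hat J$ is singular or $\hat\sigma=0$.

\begin{theorem}\label{thm:main}
In each of the models (M) and (S), the following hold for every $P\in\cP$.
\begin{enumerate}
\item[(i)] The test $\varphi^*$ is valid at $P$, and $\lim_T\WAP_T(\varphi^*;P)=\pi(P)$.
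\item[(ii)] Every test sequence $\varphi$ that is valid at all geometrically $\beta$-mixing laws in $\cP$ satisfies
\[
\liminf_{P'\to P,\ P'\in\cP}\ \limsup_{T\to\infty}\ \WAP_T(\varphi;P')\ \leq\ \pi(P).
\]
Equality holds for $\varphi=\varphi^*$.
\end{enumerate}
\end{theorem}

In particular, among valid tests whose asymptotic weighted average power is lower semicontinuous in $P$, the test $\varphi^*$ is best at every $P$ simultaneously. Other tests may have more power at particular laws. Part~(ii) says that such an excess is lost at laws arbitrarily nearby.

\section{The Chernoff--Savage property}\label{sec:CS}

\noindent The test $\varphi^*$ never loses to Gaussian inference in weighted average power, and it typically gains.

\begin{proposition}\label{prop:CS}
We have $\pi(J,\Sigma)\geq\pi(\Sigma^{-1},\Sigma)$, with strict inequality if $J_{yy}>(\Sigma^{-1})_{yy}$.
\end{proposition}

In model (M), the condition fails only if the first row of $\Sigma_t^{-1}$ is constant. This means that the conditional regression of $\e_t^y$ on $\e_t^x$ has both a constant slope and a constant residual variance.

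We turn to the rank tests of WZ with Gaussian reference densities, under i.i.d.\ innovations with marginal distribution functions $F_y$ and $F_x$. Put $\chi_y=\Phi^{-1}\circ F_y$, $\chi_x=\Phi^{-1}\circ F_x$ and $D=\E\chi_y'(\e_t^y)$. WZ (Section~3.4) show that their statistics converge to functions of $W$ and of the bridges of two processes $A_y$ and $A_x$. When $c=0$, the process
\begin{equation}\label{eq:rank}
\Big(A_y(s)-bD\int_0^sW(u)\,\rd u,\ \ A_x(s),\ \ W(s)\Big)
\end{equation}
is a Brownian motion with the covariance matrix of $(\chi_y(\e_t^y),\chi_x(\e_t^x),\e_t^x)$.

\begin{proposition}\label{prop:counter}
For every $\epsilon>0$ there are a mixture $f$ of two centered bivariate normal densities and a number $b>0$ with the following properties. Let the innovations be i.i.d.\ with density $f$, and let $\Lambda_1$ be the point mass at $(b,0)$. Then the Gaussian envelope is at least $1-\epsilon$. Every test based on $(W,A_y,A_x)$ that has level $\alpha$ at $(0,0)$ has power at most $\alpha+\epsilon$ at $(b,0)$.
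\end{proposition}

The conjecture of WZ is therefore false, and no choice of reference correlation or critical value repairs it. The example has a unit root and an innovation correlation near $-1$. It does not concern the particular weighting used in their simulations. Inefficiency of componentwise rank methods under strong correlation was studied in the location problem by Bickel (1965).

\section{Conclusion}\label{sec:conclusion}

\noindent Serial independence is not needed to improve on Gaussian tests for predictability. The improvement that survives small changes in the innovation law is determined by the restriction placed on the conditional distributions. We have computed it for martingale differences and for conditionally symmetric innovations, and in each case one test attains it under ergodicity and moment conditions.

Our results are asymptotic and pointwise in $P$ and $c$. We do not claim uniform validity over $\gamma\in(-1,1]$, which would call for a switching rule like the one used by WZ. We have not studied finite-sample performance, which will depend on the dictionary.

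\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Bickel, P.~J. (1965). On some asymptotically nonparametric competitors of Hotelling's $T^2$. \emph{Ann. Math. Statist.} 36, 160--173.

Boswijk, H.~P. and Zu, Y. (2018). Adaptive wild bootstrap tests for a unit root with non-stationary volatility. \emph{Econom. J.} 21, 87--113.

Campbell, J.~Y. and Yogo, M. (2006). Efficient tests of stock return predictability. \emph{J. Financ. Econ.} 81, 27--60.

Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Chernoff, H. and Savage, I.~R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.} 29, 972--994.

Drost, F.~C. and Werker, B.~J.~M. (2004). Semiparametric duration models. \emph{J. Bus. Econom. Statist.} 22, 40--50.

Elliott, G., M\"uller, U.~K. and Watson, M.~W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \emph{Econometrica} 83, 771--811.

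Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12, 724--731.

Godambe, V.~P. (1985). The foundations of finite sample estimation in stochastic processes. \emph{Biometrika} 72, 419--428.

Gy\"orfi, L., Lugosi, G. and Morvai, G. (1999). A simple randomized algorithm for sequential prediction of ergodic time series. \emph{IEEE Trans. Inform. Theory} 45, 2642--2650.

Hansen, B.~E. (1992). Convergence to stochastic integrals for dependent heterogeneous processes. \emph{Econometric Theory} 8, 489--500.

Hidalgo, J. (1992). Adaptive estimation in time series regression models with heteroskedasticity of unknown form. \emph{Econometric Theory} 8, 161--187.

Hodgson, D.~J. (2000). Unconditional pseudo-maximum likelihood and adaptive estimation in the presence of conditional heterogeneity of unknown form. \emph{Econometric Rev.} 19, 175--206.

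Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.

Ibragimov, R., Kim, J. and Skrobotov, A. (2020). New robust inference for predictive regressions. arXiv:2006.01191.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.

Jansson, M. and Moreira, M.~J. (2006). Optimal inference in regression models with nearly integrated regressors. \emph{Econometrica} 74, 681--714.

Johnson, T.~L. (2019). A fresh look at return predictability using a more efficient estimator. \emph{Rev. Asset Pricing Stud.} 9, 1--46.

Lehmann, E.~L. and Romano, J.~P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Ling, S. and McAleer, M. (2003). On adaptive estimation in nonstationary ARMA models with GARCH errors. \emph{Ann. Statist.} 31, 642--674.

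M\"uller, U.~K. (2011). Efficient tests under a weak convergence assumption. \emph{Econometrica} 79, 395--435.

P\"otscher, B.~M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} 70, 1035--1065.

Rothenberg, T.~J. and Stock, J.~H. (1997). Inference in a nearly integrated autoregressive model with nonnormal innovations. \emph{J. Econometrics} 80, 269--286.

Seo, B. (1999). Distribution theory for unit root tests with conditional heteroskedasticity. \emph{J. Econometrics} 91, 113--144.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. \emph{Ann. Statist.} 24, 405--422.

Werker, B.~J.~M. and Zhou, B. (2022). Semiparametric testing with highly persistent predictors. \emph{J. Econometrics} 227, 347--370. Section numbers refer to arXiv:2009.08291.

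Zhou, B. (2023). Semiparametrically optimal cointegration test. arXiv:2305.08880.

Zhou, B., van den Akker, R. and Werker, B.~J.~M. (2019). Semiparametrically point-optimal hybrid rank tests for unit roots. \emph{Ann. Statist.} 47, 2601--2638.

\endgroup

\appendix
\section{Auxiliaries}

\begin{lemma}\label{lem:fclt}
Let $(\e_t,\ell_t)$ be a stationary ergodic martingale difference sequence with covariance matrix $\left(\begin{smallmatrix}\Sigma&I\\I&J\end{smallmatrix}\right)$, and generate the data with parameter $\theta$. Then, jointly,
\[
T^{-1/2}\sum_{t\leq sT}Y_t\Rightarrow U(s),\qquad T^{-1/2}\sum_tw_t^i\ell_t\Rightarrow\int_0^1W^i\,\rd Z_M\quad(i=0,1).
\]
If $v_t$ is stationary, ergodic and integrable, then $T^{-1}\sum_tw_t^i(v_t-\E v_0)=o_P(1)$ for $i=0,1,2$.
\end{lemma}

\begin{proof}
The first claim follows from the functional central limit theorem for stationary ergodic martingale differences, the continuous mapping theorem, and the convergence of stochastic integrals with martingale integrators (Hansen, 1992, Theorem~2.1).

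For the second, split the sample into $n$ equal blocks and replace $w_t^i$ by its value at the start of the block. The resulting sum is $o_P(1)$ by the ergodic theorem. The error is at most $T^{-1}\sum_t|v_t-\E v_0|$ times the largest oscillation of $w_t^i$ within a block. Since $W$ is continuous, this vanishes as $T\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $G$ be any measurable function of $(\delta S_1+S_2,S_3,S_4)$. Then $F\neq G$ almost surely.
\end{lemma}

\begin{proof}
All laws in the experiment are equivalent, so take $\theta=0$. Write $W(s)=N_1s+N_2s^2+N_3s^3+W^\circ(s)$, where $N$ is a nondegenerate Gaussian vector independent of $W^\circ$. Given $W^\circ$, the pair $(W(1),\overline W)$ is an affine function of $N$ of rank two, and $S_4$ is a nonconstant quadratic along its fibers. So $(W(1),\overline W,S_4)$ has a Lebesgue density. Hence $(W(1)^2,S_3,S_4)$ has one, and by~\eqref{eq:cond} so does $S$.

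With $u=\delta S_1+S_2$, the linear part of the exponent in~\eqref{eq:L} is $bS_1+cu$. As $b>0$ on the support of $\Lambda_1$, the function $F$ is strictly increasing in $S_1$ for fixed $(u,S_3,S_4)$. Fubini's theorem gives the claim.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:np}]
The measures on $(-\infty,0]$ of mass at most $1/\alpha$ form a compact metrizable space under vague convergence. On $\{S_3\geq0,\,S_4>0\}$ we have $L(0,c)\to0$ as $c\to-\infty$, locally uniformly in $(\xi,S)$. So $F$ and $G_\Lambda$ are jointly continuous in $(\xi,\Lambda,S)$ there. By Lemma~\ref{lem:ties} and the extended continuous mapping theorem,
\begin{equation}\label{eq:cont}
(b,c,\xi,\Lambda)\mapsto\E_{b,c}\,\varphi_{\xi,\Lambda}(S)\quad\text{is continuous.}
\end{equation}

\emph{Part (i).} Impose the level constraint only on a finite grid of values of $c$. The zero test is strictly feasible, so Lagrange duality gives a measure $\Lambda_n$ on the grid with the following properties. The test $1\{F>G_{\Lambda_n}\}$ is optimal. Its null rejection probability is $\alpha$ on the support of $\Lambda_n$. The optimal value equals $\alpha\Lambda_n((-\infty,0])+\E_{0,0}(F-G_{\Lambda_n})^+$, so the mass of $\Lambda_n$ is at most $1/\alpha$.

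Let the grids increase to a dense set, and let $\Lambda$ be a vague limit of a subsequence. Every point in the support of $\Lambda$ is a limit of points in the supports of the $\Lambda_n$. By~\eqref{eq:cont}, $\Lambda$ is least favorable. The same argument shows that the sets $\cL(\xi)$ of least favorable measures have a closed graph. A measurable selection therefore exists.

If $\Lambda\in\cL(\xi)$ and $\varphi$ is an invariant level-$\alpha$ test, then $\E_{0,0}(\varphi_{\xi,\Lambda}-\varphi)G_\Lambda\geq0$. Hence
\[
\E_{0,0}(\varphi_{\xi,\Lambda}-\varphi)F\ \geq\ \E_{0,0}(\varphi_{\xi,\Lambda}-\varphi)(F-G_\Lambda)\ \geq\ 0 .
\]
By Lemma~\ref{lem:ties}, equality forces $\varphi=\varphi_{\xi,\Lambda}$ almost surely.

\emph{Part (ii).} Continuity follows from~\eqref{eq:cont}, compactness and the closed graph. For monotonicity, let $\Sigma^{-1}\leq\tilde J\leq J$. Under $\theta=0$, take $(U,\tilde M)$ as in $\cE(\tilde J,\Sigma)$, and obtain $M$ by adding to $\tilde M$ an independent Brownian motion with covariance matrix $J-\tilde J$. Change measure by~\eqref{eq:llr}. Then $(U,\tilde M)$ follows $\cE(\tilde J,\Sigma)$, while $(U,M)$ follows $\cE(J,\Sigma)$ and is sufficient. So every power function of the first experiment is available in the second.

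\emph{Part (iii).} Let $G^-$ and $G^+$ be the infimum and supremum of $G_\Lambda$ over $\cL(\xi)$. By continuity they can be computed over a countable dense subset. The corresponding tests all agree almost surely by (i). Together with Lemma~\ref{lem:ties}, this gives $F\notin[G^-,G^+]$ almost surely.

Pass to an almost surely convergent version of $(\hat\xi_T,S^{(T)})$. All limit points of $\Lambda(\hat\xi_T)$ lie in $\cL(\xi)$, so all limit points of the estimated $G$ lie in $[G^-,G^+]$. The tests therefore converge almost surely to $\varphi_\xi(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The construction has parameters $\omega$, $R$, $p$ and, in model (S), $\varrho$. Limits are taken in the order $\omega\to0$, $R\to\infty$, $p\to0$, $\varrho\to0$. Constants $C$ may depend on $(R,p,\varrho)$ but not on $\omega$.

\emph{Step 1: finite histories.} In model (S), first add to $\e_t$ an independent i.i.d.\ noise whose coordinates are independent logistic variables of scale $\varrho$. Below, $\e_t$ and $\Sigma$ refer to this smoothed process, while $J$ keeps its original value. As $\varrho\to0$, the covariance matrix converges and the finite-dimensional distributions converge in total variation.

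For a history $s\in(\R^2)^n$, $n\geq0$, let $\nu_s$ be the conditional law of $\e_{n+1}$ given $(\e_1,\dots,\e_n)=s$. Let $V_s$ be its covariance matrix. Put $I_s=V_s^{-1}$ in (M), and let $I_s$ be the Fisher information for location of $\nu_s$ in (S). Matrix inversion and Fisher information are convex, and convolution does not increase the latter. Hence
\begin{equation}\label{eq:jensen}
\E\,I_{(\e_1,\dots,\e_n)}\leq J\qquad\text{for all }n\geq0 .
\end{equation}
In (S) we take every $\nu_s$ to be a symmetric law convolved with the noise. Each derivative of the logistic density is bounded by a multiple of that density. So the log-density of $\nu_s$ has derivatives of orders one to three that are bounded uniformly in $s$.

Fix $p\in(0,1/2)$ and $R$. Call $s$ \emph{regular} if $\int|e|^r\,\rd\nu_s\leq R$ and if, in model (M), $\nu_s$ has mean zero and
\[
V_s\geq I/R,\qquad C_s:=\int e\,[e]_R'\,\rd\nu_s(e)\geq(1-p)V_s .
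\]
Call $s$ \emph{good} if it and all its initial segments are regular. For each $n$, the probability that $(\e_1,\dots,\e_n)$ is good tends to one as $R\to\infty$.

For good $s$ in (M), define $g_s(e)=C_s^{-1}\big([e]_R-\int[e]_R\,\rd\nu_s\big)$. These functions are uniformly bounded. Since $C_s$ is symmetric and $[e]_R[e]_R'\leq e[e]_R'$,
\begin{equation}\label{eq:g}
\int g_s\,\rd\nu_s=0,\qquad\int e\,g_s'\,\rd\nu_s=I,\qquad\int g_sg_s'\,\rd\nu_s\leq C_s^{-1}\leq\frac{I_s}{1-p}.
\end{equation}

\emph{Step 2: a family of laws with mean $-m$.} In (M), for $m\in\R^2$, put
\[
\kappa(m)=\frac{m}{(1-p)\sqrt{1+K^2|m|^2}},\qquad\lambda(m)=\frac{m-(1-p)\kappa(m)}{p},
\]
with $K$ so large that $|\kappa(m)'g_s(e)|\leq1/2$ always. Both maps have bounded derivatives of orders one to three. Also $\nabla\kappa(0)=I/(1-p)$ and $\nabla\lambda(0)=0$.

We define a law $q(\cdot\mid s,m)$ for a pair $(B,e)\in\{0,1\}\times\R^2$. The label $B$ equals one with probability $p$. Given $B$, the law of $e$ is as follows.
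\[
\begin{array}{l|ll}
&B=0&B=1\\\hline
s\text{ good, model (M)}&\big(1-\kappa(m)'g_s(e)\big)\,\nu_s(\rd e)&N(-\lambda(m),I)\\
s\text{ good, model (S)}&\nu_s\text{ translated by }-m&N(-m,I)\\
s\text{ not good}&N(-m,I)&N(-m,I)
\end{array}
\]
In every row $e$ has mean $-m$; for the first row use~\eqref{eq:g}. In (S) the variable $m+e$ is symmetric.

Let $I(s,m)$ be the Fisher information of $q$ for $m$. In the last two rows it is bounded and free of $m$. In the first row it is
\[
p\,\nabla\lambda'\nabla\lambda+(1-p)\,\nabla\kappa'\Big(\int\frac{g_sg_s'}{1-\kappa'g_s}\,\rd\nu_s\Big)\nabla\kappa .
\]
In all cases, therefore, $|I(s,m)|\leq C$ and $|I(s,m)-I(s,0)|\leq C|m|$. Moreover,
\begin{equation}\label{eq:info0}
I(s,0)\leq(1-p)^{-2}I_s+pI\ \text{ for good }s,\qquad I(s,0)=I\ \text{ otherwise.}
\end{equation}
Given $B$, the laws of $e$ at $m$ and at $0$ differ by at most $C|m|$ in total variation.

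\emph{Step 3: the process.} For $\omega\in(0,1/2)$, let $m_t$ be the stationary solution of
\[
m_t=(1-\omega)m_{t-1}+\omega^{3/4}\zeta_t,\qquad\zeta_t\ \text{i.i.d. }N(0,I).
\]
Then $\E|m_t|^2\leq2\omega^{1/2}$. Given the whole path of $m$ and the past, draw $(B_t,e_t)$ from $q(\cdot\mid s_t,m_t)$. Let $s_{t+1}$ be the empty history if $B_t=1$, and $(s_t,e_t)$ otherwise. The labels are i.i.d.\ and independent of $m$, and each $B_t=1$ restarts the recursion. So this defines a stationary process on $\mathbb Z$. It is a function of an i.i.d.\ sequence, hence ergodic.

Let $\tilde P$ be the law of $\tilde\e_t=m_t+e_t$. Its $r$th moment is bounded uniformly in $\omega$. Given $m_t$ and the past of all variables, $\tilde\e_t$ has mean zero and covariance matrix at least $pI$. In (S) its conditional density is also symmetric, with bounded Fisher information. These properties are preserved when we condition on the past of $\tilde\e$ only. Thus $\tilde P\in\cP$.

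If a restart occurs between times $n$ and $2n$, then $(\tilde\e_t)_{t>2n}$ is a function of $(m_t)_{t\geq n}$ and of fresh independent inputs. The probability of no such restart is at most $(1-p)^n$, and $m$ is geometrically $\beta$-mixing. Hence so is $\tilde P$.

\emph{Step 4: closeness to $P$.} Let $(s_t^\circ,e_t^\circ)$ be the chain with $m\equiv0$. Run it with the same labels, and couple $e_t$ and $e_t^\circ$ maximally whenever $s_t=s_t^\circ$. This chain is independent of $m$. The two histories agree after every restart, so
\[
\Pr\big\{(s_t,e_t)\neq(s_t^\circ,e_t^\circ)\big\}\leq C\,\E|m_0|/p\to0\qquad(\omega\to0).
\]
It follows that $\tilde\Sigma:=\E\tilde\e_t\tilde\e_t'\to\E e_t^\circ e_t^{\circ\prime}$ and
\[
\tilde J:=\omega^{1/2}I+\E\,I(s_t,m_t)\to\E\,I(s_t^\circ,0).
\]

The length of $s_t^\circ$ is geometric. Given that it is $n$, the law of $s_t^\circ$ agrees with that of $(\e_1,\dots,\e_n)$ on the set of good histories. Now let $R\to\infty$. The probability that $s_t^\circ$ is good tends to one, and $\E e_t^\circ e_t^{\circ\prime}\to pI+(1-p)\Sigma$. By~\eqref{eq:jensen} and~\eqref{eq:info0},
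\[
\E\,I(s_t^\circ,0)\leq(1-p)^{-2}J+pI+o(1)I .
\]
Suppose that $s_1^\circ$ has length $n$ and that no restart occurs at times $1,\dots,N$. Then $(e_1^\circ,\dots,e_N^\circ)$ can be coupled to equal $(\e_{n+1},\dots,\e_{n+N})$ whenever $(\e_1,\dots,\e_{n+N})$ is good. By stationarity, the total variation distance between the laws of $(e_t^\circ)_{t=1}^N$ and $(\e_t)_{t=1}^N$ is at most $Np+o(1)$.

Adding the independent and vanishing sequence $m$ preserves weak convergence. When $(\e_t)_{t=1}^N$ has a density, it also preserves convergence in total variation, because translation is continuous in $L_1$. A diagonal choice of the parameters now gives laws $P_k$ as in (i). The corresponding matrices $(\tilde J,\tilde\Sigma)=(J_k,\Sigma_k)$ satisfy
\begin{equation}\label{eq:Jk}
\Sigma_k\to\Sigma(P),\qquad J_k\leq J(P)+\epsilon_kI\quad\text{for some }\epsilon_k\downarrow0 .
\end{equation}

\emph{Step 5: a more informative experiment.} Fix all four parameters, and generate the data from $\tilde\e_t$. Put $d_t=T^{-1/2}d_\theta(w_t)$ for $t\geq1$, $d_0=0$, and $n_t=m_t+d_t$. Suppose that we observe $(m_0,s_1)$ and $(n_t,B_t,e_t)$ for $t=1,\dots,T$. The original data are recovered as $Y_t=n_t+e_t$. So, for given $\theta$, the vector $d_t$ is a function of earlier observations.

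The law of $(m_0,s_1)$ is free of $\theta$. Given the past, $n_t$ is normal with mean $d_t+(1-\omega)(n_{t-1}-d_{t-1})$ and covariance matrix $\omega^{3/2}I$. Given also $n_t$, the pair $(B_t,e_t)$ has law $q(\cdot\mid s_t,n_t-d_t)$. Under $\theta=0$, the log-likelihood ratio of $\theta$ is therefore
\[
\sum_t\big(u_t'\zeta_t-\tfrac12|u_t|^2\big)+\sum_t\log\frac{q(B_t,e_t\mid s_t,m_t-d_t)}{q(B_t,e_t\mid s_t,m_t)},
\]
where $u_t=\omega^{1/4}d_t+\omega^{-3/4}(1-\omega)(d_t-d_{t-1})$. The differences $d_t-d_{t-1}$ are predictable, and $\E\sum_t|d_t-d_{t-1}|^2=O(1/T)$. So $u_t$ may be replaced by $\omega^{1/4}d_t$ at a cost of $o_P(1)$.

Let $\varsigma_t=-\nabla_m\log q$ and $H_t=\nabla_m^2\log q$, both evaluated at $m_t$. Given $m_t$ and the past, $\varsigma_t$ has mean zero and covariance matrix $I(s_t,m_t)$, and $H_t$ has mean $-I(s_t,m_t)$. Within distance one of $m_t$, the third derivatives of $\log q$ are bounded by $C(1+|N_t|)$. Here $N_t$ is the centered normal variable in $e_t$ if there is one, and zero otherwise. Since $\max_t|d_t|=O_P(T^{-1/2})$, Taylor's theorem and Lemma~\ref{lem:fclt} show that the log-likelihood ratio is
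\begin{equation}\label{eq:laq}
\sum_td_t'\tilde\ell_t-\frac12\sum_td_t'\tilde Jd_t+o_P(1),\qquad\tilde\ell_t=\omega^{1/4}\zeta_t+\varsigma_t .
\end{equation}

The pair $(\tilde\e_t,\tilde\ell_t)$ is a stationary ergodic martingale difference sequence. Both $\tilde\e_t$ and $\varsigma_t$ have mean zero given $\zeta_t$ and the past, so they are uncorrelated with $\zeta_t$. Differentiating $\int e\,\rd q=-m$ gives $\E\tilde\e_t\varsigma_t'=I$. Hence $\E\tilde\e_t\tilde\ell_t'=I$ and $\E\tilde\ell_t\tilde\ell_t'=\tilde J$. By Lemma~\ref{lem:fclt}, the coefficients of the quadratic function of $\theta$ in~\eqref{eq:laq} converge in distribution to those of~\eqref{eq:llr} in $\cE(\tilde J,\tilde\Sigma)$.

\emph{Step 6: the bound.} Let $\varphi$ be valid at $P_k$. Take a subsequence along which $\WAP_T(\varphi;P_k)$ tends to its upper limit and along which, under $\theta=0$, $\varphi_T$ converges in distribution jointly with those coefficients. By Le Cam's third lemma, the power functions converge at every $\theta$ to that of a test in $\cE(J_k,\Sigma_k)$. This test has level $\alpha$, and its power function is free of $a$. So (ii) holds with $\pi_k=\pi(J_k,\Sigma_k)$. Finally, \eqref{eq:Jk} and Proposition~\ref{prop:np}(ii) give
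\[
\pi_k\leq\pi\big(J(P)+\epsilon_kI,\Sigma_k\big)\to\pi(P).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:learn}]
Write $[e]$ for $[e]_{T^{1/8}}$. Consider any predictable sequence $g_t$ of admissible functions whose first two derivatives are bounded by $\log T$, and put
\[
R_T(g)=\frac1T\sum_t\E_{t-1}|g_t(\e_t)-\ell_t|^2 .
\]
We first show that
\begin{equation}\label{eq:risk}
\frac1T\sum_t\loss(g_t,[\hat\e_t])=R_T(g)-\frac1T\sum_t\E_{t-1}|\ell_t|^2+o_P(1).
\end{equation}
We have $\max_t|w_t|=O_P(1)$ and $\E|t^{-1}\sum_{s\leq t}\e_s|^2=\tr\Sigma/t$. Hence $\sum_t|\hat\e_t-\e_t|^2=O_P(\log T)$. Since $g_t(0)=0$,
\[
|\loss(g_t,e)-\loss(g_t,\tilde e)|\leq C(\log T)^2(1+|e|+|\tilde e|)\,|e-\tilde e| .
\]
We make three replacements on the left side of~\eqref{eq:risk}. Replacing $[\hat\e_t]$ by $[\e_t]$ costs $O_P(T^{-3/8}(\log T)^{5/2})$. Each term is then bounded by $CT^{1/4}(\log T)^2$, so replacing it by its conditional expectation costs $O_P(T^{-1/4}(\log T)^2)$. Removing the projection costs $O_P(T^{-(r-2)/8}(\log T)^2)$. By~\eqref{eq:stein},
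\[
\E_{t-1}\loss(g_t,\e_t)=\E_{t-1}|g_t(\e_t)-\ell_t|^2-\E_{t-1}|\ell_t|^2,
\]
which proves~\eqref{eq:risk}.

Next we use the regret bound of Cesa-Bianchi and Lugosi (2006, Theorem~2.2). For $N$ experts, learning rate $\eta$, and convex losses with values in an interval of length $A$, the cumulative loss of the exponentially weighted average exceeds that of each expert by at most $\eta^{-1}\log N+\eta A^2T/8$. Here $N\leq T$, $\eta=T^{-3/4}$ and $A=O(T^{1/4}(\log T)^2)$, so the excess is $o(T)$. Each fixed $j$ belongs to $\mathcal I_T$ for large $T$. Applying~\eqref{eq:risk} to $\psi_t$ and to $h_{j,t}$ gives
\[
R_T(\psi)\leq R_T(h_{j,\cdot})+o_P(1).
\]

Suppose $h_j$ uses $n$ lags. Replacing the lagged residuals by the lagged innovations changes $h_{j,t}(e)$ by at most $C_j|e|\min\{1,\sum_{i=1}^n|\hat\e_{t-i}-\e_{t-i}|\}$. The squared minimum has time average $o_P(1)$, and the variables $\tr\Sigma_t$ are uniformly integrable. So the replacement changes $R_T(h_{j,\cdot})^{1/2}$ by $o_P(1)$. By the ergodic theorem,
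\[
R_T(h_{j,\cdot})\to r_j:=\E\big|h_j(\e_{-1},\e_{-2},\dots;\e_0)-\ell_0\big|^2\quad\text{in probability.}
\]

It remains to show that $\inf_jr_j=0$. Trigonometric polynomials in finitely many coordinates, with rational coefficients and frequencies, are dense in $L_2$ of every finite measure on the sequence space. In (M), approximate $\ell_0$ by $1\{|\Sigma_0^{-1}|\leq n\}\Sigma_0^{-1}\e_0$, and then approximate the bounded matrix factor in $L_2(\tr\Sigma_0\,\rd P)$. In (S), approximate $\ell_0$ by a trigonometric polynomial in $(z,e)$ and take its odd part in $e$, which lies in $\cH$. This does not increase the error, because $\ell_0$ is odd in $e$ and the joint law is invariant under $e\mapsto-e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} We work directly under $\theta$. The argument of $\psi_t$ in $\hat\ell_t$ is $\e_t+T^{-1/2}\tilde d_t$, where $\tilde d_t=d_\theta(w_t)-(\sqrt T\bar y,0)'$ is affine in $w_t$ with $O_P(1)$ coefficients. For $i=0,1$, Taylor's theorem gives
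\[
\frac1{\sqrt T}\sum_tw_t^i\hat\ell_t=\frac1{\sqrt T}\sum_tw_t^i\psi_t(\e_t)+\frac1T\sum_tw_t^i\nabla\psi_t(\e_t)\tilde d_t+O_P\big(T^{-1/2}\log T\big).
\]
The martingale $T^{-1/2}\sum_tw_t^i(\psi_t(\e_t)-\ell_t)$ has predictable variation at most $R_T(\psi)\max_tw_t^{2i}$. By Proposition~\ref{prop:learn} and Lenglart's inequality it is $o_P(1)$.

For the second sum, use~\eqref{eq:stein} to write $\nabla\psi_t(\e_t)-J$ as
\[
\big(\nabla\psi_t(\e_t)-\E_{t-1}\nabla\psi_t(\e_t)\big)+\E_{t-1}\big[(\psi_t(\e_t)-\ell_t)\ell_t'\big]+\big(\E_{t-1}\ell_t\ell_t'-J\big).
\]
Multiply by $1$, $w_t$ or $w_t^2$ and average over $t$. The first term is negligible because it is a martingale difference bounded by $2\log T$. The second is negligible by the Cauchy--Schwarz inequality and Proposition~\ref{prop:learn}, and the third by Lemma~\ref{lem:fclt}. That lemma now gives, jointly with the convergence to $U$,
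\[
\frac1{\sqrt T}\sum_tw_t^i\hat\ell_t\Rightarrow\int_0^1W^i\,\rd M-j_1\binom1\delta U_y(1)\int_0^1W^i\,\rd s .
\]

Lenglart's inequality also gives $T^{-1}\sum_t|\psi_t(\e_t)-\ell_t|^2=o_P(1)$, and $\max_t|\hat\ell_t-\psi_t(\e_t)|=o_P(1)$. So $\hat J\to J$ and $\hat\xi\to\xi$ in probability. The term containing $U_y(1)$ cancels in the limits of both $S_1^{(T)}$ and $S_2^{(T)}$. Hence $S^{(T)}\Rightarrow S$, and Proposition~\ref{prop:np} yields (i).

\emph{Part (ii).} The inequality is Theorem~\ref{thm:bound}. In view of (i), equality for $\varphi^*$ follows if $\liminf_k\pi(P_k)\geq\pi(P)$ for every sequence $P_k\to P$ in $\cP$.

Take $h\in\cH$, evaluated at $(\e_{-1},\e_{-2},\dots;\e_0)$. By~\eqref{eq:stein},
\[
J(P_k)\ \geq\ \E_{P_k}\big[\nabla h+\nabla h'-hh'\big]\ \to\ J(P)-\E_P(h-\ell_0)(h-\ell_0)'.
\]
The convergence holds because the integrand is continuous and bounded by $C(1+|\e_0|^2)$. Put $K_k=J(P_k)-\Sigma(P_k)^{-1}\geq0$ and $K=J(P)-\Sigma(P)^{-1}$. As $\inf_jr_j=0$, we obtain $K_k\geq K-o(1)I$.

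The function $\phi_n(x)=nx/(n+x)$ is operator monotone on $(-n,\infty)$. The matrices $\phi_n(K_k)$ are bounded in $k$ and lie between $0$ and $K_k$, and all their limit points dominate $\phi_n(K)$. Proposition~\ref{prop:np}(ii) gives
\[
\liminf_k\pi(P_k)\geq\pi\big(\Sigma(P)^{-1}+\phi_n(K),\ \Sigma(P)\big).
\]
The right side tends to $\pi(P)$ as $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CS}]
The inequality is Proposition~\ref{prop:np}(ii). Suppose that $J_{yy}>(\Sigma^{-1})_{yy}$ and that equality holds. The optimal Gaussian test is an invariant function of $U$. By uniqueness, $\varphi_\xi(S)$ is then almost surely a function of $U$.

Under $\theta=0$, the process $N=M-\Sigma^{-1}U$ is a Brownian motion independent of $U$, with covariance matrix $J-\Sigma^{-1}$. In particular $N_y\neq0$. Given $U$, the random part of $(S_1,S_2)$ is the Gaussian vector
\[
\Big(\int_0^1(W-\overline W)\,\rd N_y,\ \int_0^1W\,\rd(N_x-\delta N_y)\Big).
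\]
Since $W(0)=0$ and $\overline W\neq0$ almost surely, a linear combination with zero variance puts no weight on the first coordinate. The conditional law of $(S_1,S_2)$ is therefore equivalent to each of its translates in the first coordinate. Consequently $\varphi_\xi(S_1+j_1bS_3,S_2,S_3,S_4)=\varphi_\xi(S)$ almost surely, for every $b$.

By~\eqref{eq:cond}, this translation carries the law under $(0,c)$ to the law under $(b,c)$. So $\varphi_\xi$ has power at most $\alpha$ at every alternative. The constant test $\alpha$ is then optimal too, which contradicts uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $v\sim(1-p)N(0,1)+pN(0,p^4)$ with $p\leq1/2$, and let $\eta\sim N(0,1)$ be independent of $v$. Take
\[
\e^x=v+\tau\eta,\qquad\e^y=-v+\tau\eta,\qquad b=2B\tau .
\]
We will choose $B$ large, then $p$ small, and then $\tau$ small.

Consider first the Gaussian experiment. There $1/j_1$ is the residual variance of $\e^y$ after regression on $\e^x$, which is at most $4\tau^2$. Also $\delta>0$ for small $\tau$. By~\eqref{eq:cond}, the test that rejects when $S_1>\Phi^{-1}(1-\alpha)\sqrt{j_1S_3}$ has level $\alpha$ for all $c\leq0$. Its power at $(b,0)$ is at least $\E\,\Phi\big(B\sqrt{S_3}-\Phi^{-1}(1-\alpha)\big)$. Since $\sigma^2\geq1/2$, this exceeds $1-\epsilon$ for some $B$ that does not depend on $p$ or $\tau$.

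For the rank tests, note that $\e^y$ and $\e^x$ have the same symmetric law. Let $F_\tau$ and $f_\tau$ be its distribution function and density, and let $\chi_\tau=\Phi^{-1}\circ F_\tau$. With $\phi$ the standard normal density, the function $\Psi=\phi\circ\Phi^{-1}$ is concave, and $\chi_\tau'=f_\tau/\Psi(F_\tau)$. If $s_1$ and $s_2$ are the standard deviations of the two components, concavity gives
\begin{equation}\label{eq:conc}
\Psi(F_\tau(x))\geq(1-p)\phi(x/s_1)+p\,\phi(x/s_2).
\end{equation}
Hence $\chi_\tau'\leq p^{-2}$. By dominated convergence, as $\tau\to0$,
\[
\frac{\chi_\tau(\e^y)+\chi_\tau(\e^x)}{2\tau}=\frac{\chi_\tau(v+\tau\eta)-\chi_\tau(v-\tau\eta)}{2\tau}\to\chi_0'(v)\,\eta\quad\text{in }L_2 .
\]

Let $V$ be the residual variance of $\chi_\tau(\e^y)$ after linear regression on $\chi_\tau(\e^x)$ and $\e^x$. These regressors converge in $L_2$ to $\chi_0(v)$ and $v$. The two limits are linearly independent, because $v$ is not normal, and they are orthogonal to $\chi_0'(v)\eta$. Thus $V/(4\tau^2)\to\E\chi_0'(v)^2$, while $D\to\E\chi_0'(v)$.

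Write $\phi_s$ for the $N(0,s^2)$ density with $s=p^2$. Then $\int\phi_s^2/\phi\leq1/s$ and $\int\phi_s^3=1/(2\pi\sqrt3\,s^2)$. Using~\eqref{eq:conc} and $\Psi^2\leq1/(2\pi)$, we obtain
\[
\E\chi_0'(v)\leq2\int\frac{f_0^2}{\phi}\leq4\Big(1+\frac{p^2}{s}\Big)=8,\qquad
\E\chi_0'(v)^2\geq2\pi p^3\int\phi_s^3=\frac1{\sqrt3\,p}.
\]

By~\eqref{eq:rank} and Girsanov's theorem, the Kullback--Leibler divergence between the laws of $(W,A_y,A_x)$ at $(0,0)$ and at $(b,0)$ is $b^2D^2\sigma^2/(4V)$. By Pinsker's inequality, the power of any test exceeds its size by at most $bD\sigma/\sqrt{8V}$. As $\tau\to0$, this tends to a limit smaller than $4B\sqrt p$. Choosing $p$ and then $\tau$ small completes the proof.
\end{proof}

\end{document}
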